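\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\Pb}{\overline{\mathbb{P}}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}

\begin{center}
{\Large\textbf{A Short Proof of the Discretization Bound for the\\[0.2cm]
Score of Continuous-Time State Space Models}}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the Euler approximation of the score function of a diffusion observed in white noise. A theorem of Beskos, Crisan, Jasra, Kantas and Ruzayqat states that, for step-size $\Delta_l$, the error is $\bigO(\Delta_l^{1/2})$ in every $\mathbb{L}_r$. We give a one-page proof for Lipschitz signal coefficients, which is the case covered by the original argument. Conditionally on the signal, all the terms to be compared are Gaussian or log-normal. Minkowski's inequality then bounds every moment of the score error by the mean square error of the signal. The printed hypotheses do not include the Lipschitz conditions, and we treat both omissions. For the drift no such condition is needed: we prove the rate for any bounded measurable drift. For the diffusion coefficient some further condition is needed: we give a continuous, uniformly elliptic example with no polynomial rate.\\
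\noindent\textbf{Keywords}: Score Function, Non-Linear Filtering, Euler Discretization, Irregular Drift.\\
\noindent\textbf{AMS subject classifications}: 60G35, 60H35, 65C30, 60H10
\end{abstract}

\section{Introduction}

We study the bias caused by time-discretization in likelihood inference for a partially observed diffusion. Gradient methods for such a model require the score function, which is a ratio of two conditional expectations given the data. In computations the hidden signal is replaced by its Euler scheme, and the integrals in the ratio are replaced by sums. Beskos, Crisan, Jasra, Kantas and Ruzayqat \cite[Theorem 3.1]{source} bound the resulting $\mathbb{L}_r$ error by $C\Delta_l^{1/2}$, for every $r\geq1$, where $\Delta_l=2^{-l}$ is the step-size.

The proof in \cite[Appendix B]{source} treats the numerator and the denominator separately, through four lemmata. It removes the conditioning by Jensen's inequality, so it needs the rate of convergence, in every $\mathbb{L}_p$, of both the likelihood weight and the additive functional that defines the score. The first rate is imported from \cite[Lemma A.5]{jyh}. The second is referred to the Burkholder--Davis--Gundy calculations of \cite{crisan}. Related estimates for discrete observation times appear in \cite{hhj}.

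Our proof integrates in the other order: over the data first, with the signal held fixed. The integrals against the data are then Gaussian, so their moments are explicit. The signal is integrated last, and only to the first power. Neither of the two $\mathbb{L}_p$ rates is required, and neither is the Burkholder--Davis--Gundy inequality. All that remains is the mean square error of the Euler scheme, which for Lipschitz coefficients follows from the It\^o isometry and Gronwall's lemma.

The ingredients have precedents. Picard \cite{picard} and Tanaka \cite{tanaka} regard the unnormalized filter as an integral over the signal of a functional of the data. Posterior laws are known to be locally Lipschitz functions of the prior in Wasserstein distance, see \cite{sprungk}. The centring in \eqref{eq:identity} below is a usual device for normalized Feynman--Kac measures, see e.g.~\cite{delmoral}.

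The hypotheses need some care. In \cite{source} the drift $b$ is only assumed bounded and measurable, and the diffusion coefficient $\sigma$ bounded, continuous and uniformly elliptic. However, the lemma imported from \cite{jyh} is proved under the standing assumption that both are Lipschitz. We show that the theorem is false as printed, so it cannot be proved without an added condition. The only one we add is that $\sigma$ is Lipschitz.

To allow a measurable drift, we prove that the Euler scheme still has mean square order $1/2$. The closest results we know of give order $1/2-\epsilon$ \cite{dgl}, or order $1/2$ with a logarithmic factor for a tamed scheme \cite{leling}. As in those works, we use the transformation of Zvonkin and Veretennikov \cite{zvonkin,veret} to reduce the question to a Riemann sum estimate. We handle second derivatives with a maximal function and an exponential weight, as in \cite{zhang}. A logarithm also appears in the Riemann sum bound of \cite{gkk} for bounded integrands. We avoid it by solving a Poisson equation approximately, with a bounded function. A Poisson corrector is also used in \cite{clt}, for scalar diffusions and integrands of bounded variation.

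\subsection{Contributions and Organization}

The note makes three contributions.
\begin{itemize}
\item A short proof of the theorem when $b$ and $\sigma$ are Lipschitz. Appendix \ref{app:main} by itself replaces the original proof and the results which that proof imports.
\item A proof of the same rate for bounded measurable $b$, as claimed in \cite{source}. This case is outside the original argument. It takes longer and uses two classical estimates for elliptic operators.
\item An example showing that continuity of $\sigma$ is not enough.
\end{itemize}
Section \ref{sec:problem} defines the model and its discretization, and Section \ref{sec:results} states the results. Appendices \ref{app:main}, \ref{app:drift} and \ref{app:example} contain the proofs, in the order of the list above.

\subsection{Notation}

For a vector or matrix $x$, $|x|$ is the Euclidean norm and $x^*$ the transpose. The ball of centre $x$ and radius $s$ is $\mathsf{B}(x,s)$, and $W^{2,q}$ is the usual Sobolev space. We put $\mathbb{N}_0=\{0,1,\dots\}$. The letters $C$ and $c$ denote positive deterministic constants that may change from line to line. They may depend on the model, the time horizon and the order of the moment at hand, but never on $l$.

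\section{Problem Formulation}\label{sec:problem}

\subsection{Preliminaries}

Let $\theta\in\Theta\subset\R^{d_\theta}$ and $T\in\mathbb{N}$. Under $\mathbb{P}_\theta$, the data $Y_t\in\R^{d_y}$ and the signal $X_t\in\R^{d}$ start from fixed points $y_*$, $x_*$ and satisfy
\[
dY_t=h_\theta(X_t)\,dt+dB_t,\qquad dX_t=b_\theta(X_t)\,dt+\sigma(X_t)\,dW_t .
\]
The Brownian motions $B$ and $W$ are independent, and $\sigma(x)$ is a $d\times d$ matrix. The hypotheses of \cite{source} are the following.
\begin{itemize}
\item[(\textbf{D1})]
\begin{itemize}
\item[(i)] The map $\sigma$ is bounded and continuous, with $a=\sigma\sigma^*$ uniformly elliptic.
\item[(ii)] The map $b_\theta$ is bounded and measurable, and $h_\theta$ is bounded and Lipschitz.
\item[(iii)] The derivatives $\nabla_\theta b_\theta$, $\nabla_\theta h_\theta$ are bounded and continuous, and $\nabla_\theta h_\theta$ is Lipschitz.
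\item[(iv)] The map $\phi_\theta=(\nabla_\theta b_\theta)^*a^{-1}\sigma$ is Lipschitz.
\end{itemize}
\end{itemize}
We fix $\theta$, drop it from the notation and write $\dot h=\nabla_\theta h_\theta$. By (i) and (iii), $\phi$ is bounded. Define
\begin{equation}\label{eq:defs}
\begin{gathered}
Z=\exp\Big\{\int_0^T h(X_t)^*dY_t-\tfrac12\int_0^T|h(X_t)|^2dt\Big\},\qquad
M=\int_0^T\phi(X_t)\,dW_t,\\
\lambda=M+\int_0^T\dot h(X_t)^*dY_t-\int_0^T\dot h(X_t)^*h(X_t)\,dt .
\end{gathered}
\end{equation}
Let $d\Pb=Z^{-1}d\mathbb{P}$, with expectation $\Eb$. By Girsanov's theorem, $Y$ is a $\Pb$-Brownian motion independent of $(X,W)$, and $(X,W)$ has the same law under both measures. With $\Y=\sigma(Y_t:t\le T)$, the score function, denoted $\nabla_\theta\log(\gamma_{T,\theta}(1))$ in \cite{source}, is
\[
S=\frac{\Eb[\lambda Z\,|\,\Y]}{\gamma},\qquad \gamma=\Eb[Z\,|\,\Y].
\]

\subsection{Discretized Model}

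For $l\in\mathbb{N}_0$ let $\Delta_l=2^{-l}$. The Euler scheme $\Xt$ and its piecewise constant version $X^l$ are given by
\[
\Xt_t=x_*+\int_0^t b(X^l_s)\,ds+\int_0^t\sigma(X^l_s)\,dW_s,\qquad
X^l_t=\Xt_{\lfloor t/\Delta_l\rfloor\Delta_l}.
\]
Define $Z^l$, $M^l$ and $\lambda^l$ by \eqref{eq:defs} with $X^l$ in place of $X$. The integrals then become the sums of \cite[Section 3.1]{source}. The discretized score, denoted $\nabla_\theta\log(\gamma^l_{T,\theta}(1))$ there, is
\[
S^l=\frac{\Eb[\lambda^l Z^l\,|\,\Y]}{\gamma^l},\qquad \gamma^l=\Eb[Z^l\,|\,\Y].
\]

\section{Convergence of the Discretized Score}\label{sec:results}

The main result is \cite[Theorem 3.1]{source}, with the condition on $\sigma$ added.

\begin{theorem}\label{thm:main}
Assume (D1) and that $\sigma$ is Lipschitz. Given $r\in[1,\infty)$ and $T\in\mathbb{N}$, there is a finite $C$ such that
\[
\E\big[|S-S^l|^r\big]^{1/r}\le C\Delta_l^{1/2}\qquad\text{for all }l\in\mathbb{N}_0 .
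\]
\end{theorem}

It is deduced from an inequality that holds under (D1) alone. The right hand side involves only a second moment, whatever the value of $r$.

\begin{prop}\label{prop:stab}
Assume (D1). Given $r\in[1,\infty)$ and $T\in\mathbb{N}$, there is a finite $C$ such that
\[
\E\big[|S-S^l|^r\big]^{1/r}\le C\Big(\int_0^T\E\big[|X_t-X_t^l|^2\big]dt\Big)^{1/2}\qquad\text{for all }l\in\mathbb{N}_0 .
\]
\end{prop}

The next result shows that the condition on $\sigma$ cannot be deleted from Theorem \ref{thm:main}.

\begin{prop}\label{prop:example}
There are a model satisfying (D1), with $d=d_y=d_\theta=T=1$, and a value of $\theta$ for which
\[
\limsup_{l\to\infty}\; l^5\,\E\big[|S-S^l|\big]=\infty .
\]
In particular, the $\mathbb{L}_r$ error is not $\bigO(\Delta_l^\alpha)$ for any $r\ge1$ and $\alpha>0$.
\end{prop}

\begin{rem}
We do not claim that the Lipschitz condition is the weakest possible one on $\sigma$. The example rests on a familiar homogenization effect: a scalar diffusion responds to the harmonic mean of a rapidly oscillating $a$, whereas a coarse Euler scheme responds to its arithmetic mean. For slow convergence of the Euler scheme with smooth, degenerate coefficients, see \cite{hairer}.
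\end{rem}

\appendix

\section{$\mathbb{L}_r$ Bound for the Score}\label{app:main}

\subsection{Formulation}

Each coordinate of $S-S^l$ can be treated separately, so we take $d_\theta=1$. Since $\sigma$ is invertible, $W$ is a function of the path $X$. Hence so are $X^l$, $M$, $M^l$ and
\[
D=\Big(\int_0^T|X_t-X^l_t|^2dt\Big)^{1/2}.
\]
For $p\ge1$ and a random variable $F=F(X,Y)$, write
\[
\|F\|_p=\Eb[|F|^p]^{1/p},\qquad \|F\|_{p|X}=\Eb[|F|^p\,|\,X]^{1/p}.
\]
By independence, $\Eb[F\,|\,\Y]$ is the integral of $F(\cdot,Y)$ against the law of $X$. Minkowski's integral inequality therefore reads
\begin{equation}\label{eq:mink}
\big\|\,\Eb[F\,|\,\Y]\,\big\|_p\le\Eb\big[\,\|F\|_{p|X}\big].
\end{equation}

\subsection{Proof of Proposition \ref{prop:stab}}

\begin{proof}
Under $\Pb$ and given $X$, the $dY$-integrals in \eqref{eq:defs} have deterministic integrands. The functions $h$, $\dot h$, $|h|^2$ and $\dot h^*h$ are bounded and Lipschitz. Thus, given $X$:
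\begin{itemize}
\item $\log Z$, $\log Z^l$ and $\lambda-M$ are Gaussian, with means and standard deviations bounded by $C$;
\item $\log Z^l-\log Z$ and $(\lambda^l-M^l)-(\lambda-M)$ are Gaussian, with means and standard deviations bounded by $CD$.
\end{itemize}
Using also $|e^x-e^y|\le(e^x+e^y)|x-y|$ and Cauchy--Schwarz, we obtain for every $p\geq 1$
\begin{equation}\label{eq:gauss}
\begin{aligned}
\|Z^{\pm1}\|_{p|X}+\|(Z^l)^{\pm1}\|_{p|X}&\le C, &\qquad \|Z^l-Z\|_{p|X}&\le CD,\\
\|\lambda\|_{p|X}&\le C+|M|, &\qquad \|\lambda^l-\lambda\|_{p|X}&\le CD+|M^l-M|.
\end{aligned}
\end{equation}
Jensen's inequality gives $1/\gamma^l\le\Eb[1/Z^l\,|\,\Y]$ and $|S|\le\Eb[|\lambda|Z\,|\,\Y]\;\Eb[1/Z\,|\,\Y]$. So \eqref{eq:mink} and \eqref{eq:gauss} show that $\|1/\gamma^l\|_p+\|S\|_p\le C$ for every $p$. These two variables are independent of $X$, so the same bound holds for $\|\cdot\|_{p|X}$.

Now $\Eb[(\lambda-S)Z\,|\,\Y]=0$ and $\Eb[(\lambda^l-S)Z^l\,|\,\Y]=\gamma^l(S^l-S)$. Subtracting,
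\begin{equation}\label{eq:identity}
S^l-S=\Eb\bigg[\frac{(\lambda^l-\lambda)Z^l+(\lambda-S)(Z^l-Z)}{\gamma^l}\,\bigg|\,\Y\bigg].
\end{equation}
Apply \eqref{eq:mink} to this identity, and then H\"older's inequality given $X$. This yields
\[
\|S^l-S\|_p\le C\,\Eb\big[(1+|M|)D+|M^l-M|\big]\le C\|D\|_2 ,
\]
because $\|M\|_2\le C$ and $\|M^l-M\|_2\le C\|D\|_2$ by the It\^o isometry. Finally,
\[
\E\big[|S^l-S|^r\big]=\Eb\big[Z\,|S^l-S|^r\big]\le\|Z\|_2\,\|S^l-S\|_{2r}^r\le C\|D\|_2^r,
\]
and $D$ has the same law under $\mathbb{P}$ and $\Pb$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} for Lipschitz Drift}

\begin{proof}
Let $e(t)=\E[|X_t-X^l_t|^2]$. By Proposition \ref{prop:stab}, it is enough to show that
\begin{equation}\label{eq:ms}
\sup_{t\le T}e(t)\le C\Delta_l .
\end{equation}
As $b$ and $\sigma$ are bounded, $e$ is bounded and $\E[|\Xt_t-X^l_t|^2]\le C\Delta_l$. As they are Lipschitz, Cauchy--Schwarz and the It\^o isometry give $\E[|X_t-\Xt_t|^2]\le C\int_0^te(s)ds$. Hence $e(t)\le C\Delta_l+C\int_0^te(s)ds$, and Gronwall's lemma gives \eqref{eq:ms}.
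\end{proof}

\section{Mean Square Bound for Measurable Drift}\label{app:drift}

\subsection{Formulation}

Throughout this appendix, (D1) holds and $\sigma$ is Lipschitz. We prove \eqref{eq:ms} with no regularity of $b$. Write $\Delta=\Delta_l$, let $(\mathcal{F}_t)$ be the underlying filtration, and set $L=\frac12a:\nabla^2+b\cdot\nabla$, where $a:\nabla^2=\sum_{i,j}a^{(ij)}\partial_i\partial_j$. Apart from textbook inequalities we use two published facts, neither of which concerns discretization.
\begin{itemize}
\item[(K1)] \cite[Theorem 2.4]{kimkrylov}. Let $q\in(2,\infty)$, and let $L'$ be $\frac12a:\nabla^2$ plus terms of order one and zero with measurable coefficients bounded by $K$. There are $\mu_0\ge1$ and $C$, depending only on $d,q,a,K$, such that for $\mu>\mu_0$ the map $\mu-L':W^{2,q}(\R^d)\to L^q(\R^d)$ is a bijection and
\[
\mu\|v\|_{L^q}+\|v\|_{W^{2,q}}\le C\|(\mu-L')v\|_{L^q}.
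\]
\item[(K2)] \cite[Sections 2.3 and 2.10]{krylov}. Let $\xi$ be an It\^o process in $\R^d$ with bounded drift and bounded, uniformly elliptic diffusion matrix. For every Borel $g\ge0$ and stopping time $\tau\le T$,
\[
\E\Big[\int_\tau^Tg(\xi_t)\,dt\,\Big|\,\mathcal{F}_\tau\Big]\le C\|g\|_{L^{d+1}},
\]
where $C$ depends only on $d$, $T$ and the bounds on the coefficients. Moreover, It\^o's formula holds for $v(\xi_t)$ when $v\in W^{2,d+1}_{\mathrm{loc}}$.
\end{itemize}
Fact (K2) applies to $X$ and, uniformly in $l$, to $\Xt$.

\subsection{Technical Results}

\begin{lem}\label{lem:riemann}
Let $f:\R^d\to\R$ be bounded and Borel, and let $p\ge1$. There is a finite $C$ such that, for all $l\in\mathbb{N}_0$ and $t\le T$,
\[
\E\Big[\Big|\int_0^t\big(f(\Xt_s)-f(X^l_s)\big)ds\Big|^p\Big]^{1/p}\le C\Delta^{1/2}.
\]
\end{lem}

\begin{proof}
Let $N_\tau$ be the centred Gaussian law on $\R^d$ with covariance $\tau I$, and let $\overline N=\int_0^1N_\tau\,d\tau$. We first find a finite signed measure $\nu$ such that
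\begin{equation}\label{eq:nu}
\nu*N_1-\nu=\overline N-\delta_0 .
\end{equation}
At frequency $\omega$, with $z=|\omega|^2/2$, the Fourier transforms of $N_1$ and $\overline N$ are $e^{-z}$ and $\chi(z)=(1-e^{-z})/z$. So \eqref{eq:nu} asks that the transform of $\nu$ be
\[
\frac{1-\chi(z)}{1-e^{-z}}=1-\chi(z)+\frac{1-\chi(z)}{e^z-1}.
\]
The last fraction is analytic at $z=0$, and it decays exponentially together with all its derivatives. It is therefore the transform of a real Schwartz function $\varrho$, and we take $\nu=\delta_0-\overline N+\varrho(w)dw$.

For an invertible matrix $A$ define
\[
G(x,A)=\int f(x+\Delta^{1/2}Aw)\,\nu(dw),\qquad g(x)=G(x,\sigma(x)).
\]
Then $|G|\le C$. Also $|G(x,A)-G(x,A')|\le C|A-A'|$ for $A,A'$ in the range of $\sigma$. Indeed, for any Schwartz function $\varphi$, the map $A\mapsto|\det A|^{-1}\varphi(A^{-1}\cdot)\in L^1$ is continuously differentiable, and hence Lipschitz on compact sets of invertible matrices. This covers $\varrho$ and $N_1$. By scaling it covers every $N_\tau$ with the same constant, and the contribution of $\delta_0$ does not depend on $A$.

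For $0<\tau\le1$ let $K_\tau\varphi(x)=\E[\varphi(x+b(x)\tau\Delta+\sigma(x)W_{\tau\Delta})]$. We claim that
\begin{equation}\label{eq:poisson}
\sup_x\Big|\int_0^1K_\tau f(x)\,d\tau-f(x)-\big(K_1g(x)-g(x)\big)\Big|\le C\Delta^{1/2}.
\end{equation}
Fix $x$ and make two changes to the expression. First replace $g$ by $G(\cdot,\sigma(x))$. This costs $C\Delta^{1/2}$, since $|g(y)-G(y,\sigma(x))|\le C|y-x|$. Next delete the drift from $K_\tau$. This costs $C\Delta^{1/2}$, since shifting a standard Gaussian law by $\sigma(x)^{-1}b(x)(\tau\Delta)^{1/2}$ changes it by at most $C\Delta^{1/2}$ in total variation. The resulting expression is zero by \eqref{eq:nu}, which proves \eqref{eq:poisson}.

Now set
\[
\eta_k=\int_{k\Delta}^{(k+1)\Delta}\big(f(\Xt_s)-f(\Xt_{k\Delta})\big)ds-\Delta\big(g(\Xt_{(k+1)\Delta})-g(\Xt_{k\Delta})\big).
\]
We have $|\eta_k|\le C\Delta$, and $|\E[\eta_k\,|\,\mathcal{F}_{k\Delta}]|\le C\Delta^{3/2}$ by \eqref{eq:poisson}. The terms in $g$ telescope, so the integral in the lemma differs from $\sum_{k<\lfloor t/\Delta\rfloor}\eta_k$ by at most $C\Delta$. This sum has at most $T/\Delta$ terms, so its conditional means add up to $\bigO(\Delta^{1/2})$. The rest is a martingale with increments bounded by $C\Delta$, whose $\mathbb{L}_p$ norm is $\bigO(\Delta^{1/2})$ by the Azuma--Hoeffding inequality.
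\end{proof}

\begin{lem}\label{lem:zvonkin}
There are $\mu>0$, a $\frac12$-Lipschitz map $u\in C^1\cap W^{2,d+1}_{\mathrm{loc}}(\R^d;\R^d)$ and a Borel function $H:\R^d\to[1,\infty]$ such that:
\begin{itemize}
\item[(a)] $\mu u-Lu=b$ and $|\nabla^2u|\le H$ almost everywhere;
\item[(b)] $|\nabla u(x)-\nabla u(y)|\le CH(x)|x-y|$ for all $x,y$;
\item[(c)] $\E[\exp\{c\int_0^TH(\Xt_t)^4dt\}]\le2$ for some $c>0$ and all $l\in\mathbb{N}_0$.
\end{itemize}
\end{lem}

\begin{proof}
Let $q=4(d+1)$ and $w_y(x)=\exp\{-(1+|x-y|^2)^{1/2}\}$. The operators $L_yv=w_yL(v/w_y)$ satisfy the hypothesis of (K1) uniformly in $y$. Solve $(\mu-L_0)v=w_0b$ coordinatewise and put $u=v/w_0$, so that $\mu u-Lu=b$. For each $y$, the ratio $w_y/w_0$ and its first two derivatives are bounded. Thus $w_yu\in W^{2,q}$ and $(\mu-L_y)(w_yu)=w_yb$. By (K1),
\[
\mu\|u\|_{L^q(\mathsf{B}(y,2))}+\|u\|_{W^{2,q}(\mathsf{B}(y,2))}\le C
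\]
uniformly in $y$ and $\mu>\mu_0$. Since $q>d$, we have $\|u\|_{C^1}\le\epsilon\|u\|_{W^{2,q}}+C_\epsilon\|u\|_{L^q}$ on these balls, for every $\epsilon>0$. So we can fix $\mu$ large enough that $|\nabla u|\le\frac12$ everywhere.

Define
\[
H(x)=1+\sup_{0<s\le1}\Big(\frac1{|\mathsf{B}(x,s)|}\int_{\mathsf{B}(x,s)}|\nabla^2u|^{d+1}\Big)^{1/(d+1)}.
\]
Lebesgue's differentiation theorem completes (a). When $|x-y|\le\frac12$, (b) is Morrey's inequality on $\mathsf{B}(x,2|x-y|)$. Otherwise it follows from $|\nabla u|\le\frac12$.

By the Hardy--Littlewood maximal inequality in $L^4$, we have $\|H^4\mathbf{1}_U\|_{L^{d+1}}\le C$ for every closed unit cube $U$ of the integer lattice. Fix $s\le T$. Apply (K2) to $H^4\mathbf{1}_U$, starting from the first visit of $\Xt$ to $U$ during $[s,T]$, and sum over $U$. Only the cubes that are visited contribute, so
\[
\E\Big[\int_s^TH(\Xt_t)^4dt\,\Big|\,\mathcal{F}_s\Big]
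\le C\,\E\Big[\big(1+\sup_{s\le t\le T}|\Xt_t-\Xt_s|\big)^d\,\Big|\,\mathcal{F}_s\Big]\le C_0 .
\]
We finish with Khasminskii's argument. Write $(\int_0^TH(\Xt_t)^4dt)^n/n!$ as an integral over $t_1<\dots<t_n$ and condition successively. Its mean is at most $C_0^n$, which gives (c) with $c=1/(2C_0)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} for Measurable Drift}

\begin{proof}
Let $\Phi(x)=x+u(x)$, $J=\nabla\Phi$ and $f=Jb$. Then $J$ and $f$ are bounded, $|x-y|\le2|\Phi(x)-\Phi(y)|$, and $L\Phi=\mu u$ almost everywhere. Set
\[
Q_t=\int_0^t\big(f(\Xt_s)-f(X^l_s)\big)ds,\qquad
\zeta_t=\Phi(\Xt_t)-\Phi(X_t)+Q_t,\qquad
R_t=|Q_t|+|\Xt_t-X^l_t| .
\]
The lower bound on $\Phi$, and Lemma \ref{lem:riemann} applied to the coordinates of $f$, give
\begin{equation}\label{eq:R}
|X_t-\Xt_t|+|\Xt_t-X^l_t|\le2(|\zeta_t|+R_t),\qquad \E[R_t^8]\le C\Delta^4 .
\end{equation}
By (K2), neither $X$ nor $\Xt$ spends positive time in a Lebesgue null set, and It\^o's formula applies to $\Phi$. It gives $d\zeta=\alpha\,dt+\beta\,dW$, where, omitting the time index,
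\begin{align*}
\alpha&=\mu\big(u(\Xt)-u(X)\big)+\big(J(\Xt)-J(X^l)\big)b(X^l)+\tfrac12\big(a(X^l)-a(\Xt)\big):\nabla^2u(\Xt),\\
\beta&=\big(J(\Xt)-J(X)\big)\sigma(X)+J(\Xt)\big(\sigma(X^l)-\sigma(X)\big).
\end{align*}
Lemma \ref{lem:zvonkin}(a),(b) and \eqref{eq:R} show that $|\alpha|+|\beta|\le CH(\Xt)(|\zeta|+R)$. So the drift of $|\zeta|^4$ is at most
\[
4|\zeta|^3|\alpha|+6|\zeta|^2|\beta|^2\le C_1H(\Xt)^2\big(|\zeta|^4+R^4\big).
\]
Let $V_t=C_1\int_0^tH(\Xt_s)^2ds$ and apply It\^o's formula to $e^{-V}|\zeta|^4$. The stochastic integral has mean zero, because $\beta$ is bounded and $\zeta$ has bounded moments of all orders. Hence
\[
\E\big[e^{-V_t}|\zeta_t|^4\big]\le C_1\,\E\Big[\int_0^TH(\Xt_s)^2R_s^4\,ds\Big]\le C\Delta^2,
\]
by Cauchy--Schwarz, Lemma \ref{lem:zvonkin}(c) and \eqref{eq:R}. Since $C_1H^2\le cH^4+C$, the same lemma gives $\E[e^{V_T}]\le C$. Therefore
\[
\E[|\zeta_t|^2]\le\E[e^{V_T}]^{1/2}\,\E\big[e^{-V_t}|\zeta_t|^4\big]^{1/2}\le C\Delta .
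\]
With \eqref{eq:R} this proves \eqref{eq:ms}, and Proposition \ref{prop:stab} gives the theorem.
\end{proof}

\section{A Continuous Diffusion Coefficient without a Rate}\label{app:example}

\subsection{Formulation}

Let $x_*=0$, $b_\theta=0$ and $\sigma=m^{-1/2}$, where
\[
m(x)=1+\sum_{j\ge1}3^{-j}\cos(n_jx)\in[\tfrac12,\tfrac32],\qquad n_j=2^{3^j}.
\]
The signal equation has a weak solution, unique in law, given by a time change of Brownian motion. Let $\Theta=[-1,1]$ and $h_\theta=\theta g$, where $g$ is bounded and Lipschitz. Then (D1) holds.

Take $\theta=0$ and $T=1$. Then $Z=Z^l=1$, $\lambda=\int_0^1g(X_t)dY_t$ and $\lambda^l=\int_0^1g(X^l_t)dY_t$. By independence,
\[
S^l-S=\int_0^1\E\big[g(X^l_t)-g(X_t)\big]\,dY_t .
\]
This is a centred Gaussian variable, so
\[
\E\big[|S^l-S|\big]\ge\sqrt{2/\pi}\;|\Lambda_l(g)|,\qquad
\Lambda_l(g):=\int_0^1\E\big[g(X^l_t)-g(X_t)\big]dt .
\]
It remains to find a bounded Lipschitz $g$ for which $l^5\Lambda_l(g)$ is unbounded. We begin with the unbounded function
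\[
\psi(x)=x^2-2\sum_{j\ge1}3^{-j}n_j^{-2}\cos(n_jx),\qquad\text{for which }\psi''=2m .
\]

\subsection{Technical Result}

\begin{lem}\label{lem:psi}
There is a $c>0$ such that $\Lambda_l(\psi)\ge c\,l^{-2}$ whenever $l=4\cdot3^{k-1}$ and $k$ is large enough.
\end{lem}

\begin{proof}
Since $a\psi''/2=1$, It\^o's formula gives $\E[\psi(X_t)]=\psi(0)+t$.

Write $\Delta=\Delta_l$, so that $n_{k-1}^2\Delta=\Delta^{1/2}$ and $n_k^2\Delta=\Delta^{-1/2}$. Let $\xi=x+\sigma(x)W_\Delta$ be one Euler step from $x$, and put $z_j=n_j^2a(x)\Delta/2$. All estimates below are uniform in $x$. As $\E[\cos(n_j\xi)]=e^{-z_j}\cos(n_jx)$,
\begin{align*}
\E[\psi(\xi)]-\psi(x)&=\frac{\Delta}{m(x)}\Big(1+\sum_{j\ge1}3^{-j}\,\frac{1-e^{-z_j}}{z_j}\cos(n_jx)\Big),\\
\E[m(\xi)]&=1+\sum_{j\ge1}3^{-j}e^{-z_j}\cos(n_jx).
\end{align*}
For $z>0$ we have $0\le(1-e^{-z})/z-e^{-z}\le\min(z,1/z)$. The choice of $l$ gives $\min(z_j,1/z_j)\le C\Delta^{1/2}$ for every $j$. Hence
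\begin{equation}\label{eq:step}
\E[\psi(\xi)]-\psi(x)=\Delta\Big(\E\Big[\frac{m(\xi)}{m(x)}\Big]+\bigO(\Delta^{1/2})\Big).
\end{equation}

Expand $(m(\xi)-m(x))\cos(n_k\xi)$ in cosines of multiples of $\xi$. The constant term is $3^{-k}/2=2/(3l)$. The other terms have summable coefficients and frequencies at least $n_k/2$, so their total mean is $\bigO(\Delta^{1/2})$. By Cauchy--Schwarz, $\E[(m(\xi)-m(x))^2]\ge c\,l^{-2}$ for large $k$.

On $[\frac13,3]$ we have $y\ge1+\log y+(y-1)^2/18$. Use this in \eqref{eq:step} with $y=m(\xi)/m(x)$. Since $\Delta^{1/2}=o(l^{-2})$, we get for large $k$
\[
\E[\psi(\xi)]-\psi(x)\ge\Delta\big(1+c\,l^{-2}+\E[\log m(\xi)]-\log m(x)\big).
\]
When this is summed along the Euler scheme, the logarithms telescope. So at every grid time $t$,
\[
\E[\psi(\Xt_t)]\ge\psi(0)+(1+c\,l^{-2})\,t-\Delta\log3 .
\]
It follows that $\Lambda_l(\psi)\ge c\,l^{-2}/2-C\Delta$, which proves the lemma.
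\end{proof}

\subsection{Proof of Proposition \ref{prop:example}}

\begin{proof}
Each $\Lambda_l$ is a continuous linear functional on the Banach space of bounded Lipschitz functions, with norm $\|g\|=\sup|g|+\mathrm{Lip}(g)$. Suppose that $l^5\Lambda_l(g)$ is bounded in $l$ for each such $g$. The uniform boundedness principle then gives $|\Lambda_l(g)|\le C\,l^{-5}\|g\|$ for all $g$ and $l\ge1$.

For $K\ge1$ let $\psi_K(x)=\psi(\min(|x|,K))$. Then $\|\psi_K\|\le CK^2$ and, as $\psi$ is even, $|\psi(x)-\psi_K(x)|\le Cx^4/K^2$. The fourth moments of $X_t$ and $X^l_t$ are bounded uniformly in $t\le1$ and $l$. Thus
\[
|\Lambda_l(\psi)|\le C\big(K^2l^{-5}+K^{-2}\big).
\]
Taking $K^2=l^{5/2}$ gives $|\Lambda_l(\psi)|\le C\,l^{-5/2}$, which contradicts Lemma \ref{lem:psi}.
\end{proof}

\end{document}
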